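\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\MSR}{\mathrm{MSR}}
\newcommand{\MBR}{\mathrm{MBR}}

\begin{document}

\title{Repair for Distributed Storage Systems with Finitely Many Transmissions: Dispersion and Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a storage node is regenerated over unreliable links, each helper makes a finite number $t$ of transmissions, and the repair may fail. We ask how large a file an $(n,k,d)$ system can store if a repair must succeed with probability $1-\delta$ for every file. For fixed $\delta$ and $k\ge2$, we determine the answer up to $o(\sqrt t)$ at both ends of the bandwidth-storage tradeoff. At the minimum storage point we cover exact repair, and functional repair with coding metadata counted as storage. At the minimum bandwidth point we cover exact repair. The links are independent and have no feedback. They are discrete memoryless channels with a unique positive dispersion, or packet erasure channels with bursty two-state Markov losses. The converse holds for nonlinear codes. The second-order term is the value of a convex program in Gaussian order statistics. At the minimum storage point with $d>k$, it lies strictly between the term obtained by decoding the links separately and the term suggested by the cut-set conditions. It is attained by superposing regenerating codes with different numbers of helpers and decoding all links jointly. For memoryless links above the critical rate, we also show that minimum storage repair has the error exponent of a single point-to-point code of length $(d-k+1)t$.
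\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{F}{iles} are often stored across networks that lose or corrupt packets, from congested data centers to groups of mobile devices. A file is spread over $n$ nodes so that any $k$ of them can rebuild it. When a node fails, $d$ helpers transmit to a new node, which regenerates the $\alpha$ bits that were lost. Regenerating codes \cite{Dimakis} minimize this traffic when the links are perfect.

If the helpers can transmit for long enough, an unreliable link acts as a perfect link of the same capacity. Gerami, Xiao, Li, Fischione and Lin \cite{Gerami} derived the resulting tradeoff for packet erasure networks, and observed that it is too optimistic when each helper sends only $t$ packets. They called the traffic needed for success probability $1-\delta$ the \emph{practical repair-bandwidth}. They reduced it by using some helpers as spares, optimized the number of spares numerically, and left bursty losses open. Their scheme decodes each link separately and discards every link that falls short. This leaves the question of how much of the excess traffic is due to the scheme and how much is unavoidable.

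We answer this question to second order in $t$, for memoryless links and for Markov packet losses, at the minimum storage and minimum bandwidth points (Theorem~\ref{thm:main}). The answer is simplest at minimum storage. Let $r=d-k+1$, and suppose that link $j$ happens to deliver $\imath_j$ bits. The cut-set conditions ask that every $r$ links together deliver $\alpha$ bits, which can be written as
\begin{equation}\label{eq:intro}
\max_b\Big[\sum_{j=1}^d\min\{\imath_j,b\}-(k-1)b\Big]\ \ge\ \alpha .
\end{equation}
To second order, the best code behaves as if $b$ had to be chosen \emph{before} the channel is seen. For $d>k\ge2$ this is strictly worse than (\ref{eq:intro}) and strictly better than separate decoding. As $\delta\to0$, the second-order excess traffic is $\sqrt r$ times smaller than with separate decoding. When $\delta$ decays exponentially in $t$, the cut-set bound is tight again for memoryless links above the critical rate (Theorem~\ref{thm:exp}).

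The main difficulty is the converse. The new node is not required to decode the helpers' messages, and a nonlinear code need not have any parameter that plays the role of $b$. We create such parameters by revealing a random fraction $t^{-1/4}$ of the transmitted symbols. In a nearly optimal code, this tells a successful new node almost nothing. Yet it removes the channel fluctuations, on the scale $\sqrt t$, from the information that each set of links carries. What remains is a deterministic supermodular function, and the repair succeeds essentially only if the links satisfy the Slepian--Wolf conditions for that function.

Section~\ref{sec:back} reviews regenerating codes and earlier work. Section~\ref{sec:main} formulates the problem and states the second-order result. Section~\ref{sec:ach} constructs the codes, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:exp} treats the error exponent, and Section~\ref{sec:concl} concludes.

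\section{Background}\label{sec:back}

Suppose that each helper sends $\beta$ bits over a perfect link. The file size $M$ then satisfies \cite{Dimakis}
\[
M\le\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.
\]
Minimum storage regenerating (MSR) codes have $M=k\alpha$ and $\alpha=r\beta$. Minimum bandwidth regenerating (MBR) codes have $\alpha=d\beta$ and $M=\Gamma\beta$, where $\Gamma=\sum_{s=r}^d s$. A repair is \emph{exact} if it restores the lost content, and \emph{functional} if it only restores the ability of any $k$ nodes to rebuild the file. Exact repair attains both extreme points \cite{PM,Cadambe,YeBarg}, but it does not attain most of the points between them \cite{Shah}.

We use two known exact-repair constructions: the product-matrix MBR codes of \cite{PM} (see also \cite[Sec.~III-B]{Resilient}) and the MSR codes of \cite[Construction~2, Thm.~IV.4]{YeBarg}. They exist for all $k\le d\le n-1$. Over a field of characteristic two, $\beta$ can be any multiple of a constant that depends only on $n$. Both have the following property.
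\begin{itemize}
\item[(R)] The message from node $j$ for the repair of node $f$ does not depend on the other helpers. Any $d$ of the $n-1$ messages for $f$ determine the content of $f$ and all the remaining messages.
\end{itemize}

Rashmi, Shah, Ramchandran and Kumar \cite{Resilient} used (R) to tolerate a fixed number of messages that are entirely lost or corrupted. The spare helpers of \cite{Gerami} build on this idea. Karpuk, Hollanti and Barreal \cite{Karpuk} studied repair over fading channels for given codes, and Patra and Barg \cite{Patra} protected each noisy link by its own code. We know of no earlier determination of the second-order term or the error exponent of repair.

Second-order coding rates are known for point-to-point channels \cite{Hayashi,PPV}, and multivariate Gaussian regions arise in Slepian--Wolf coding \cite{TanKosut}. Our decoder is the usual one for correlated sources sent over parallel channels \cite{SW,Barros}. Its exponent analysis follows Gallager \cite{Gallager} and is close to that of concatenated codes by Thommesen \cite{Thommesen}. The converse borrows three ideas. The first is blowing-up \cite{AGK}. The second is the removal of correlations by revealing a few random coordinates, known as pinning \cite{Montanari}. The third is the use of variance inequalities \cite{EfronStein} for the information density of a code \cite{PV}. Efron--Stein arguments also appear in Zhou's second-order analysis of the Wyner--Ziv problem \cite{Zhou}.

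Throughout, $2\le k\le d\le n-1$ are fixed, logarithms are binary, $[d]=\{1,\dots,d\}$, and $x^+=\max\{x,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Table~\ref{tab} lists the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab}
\centering
\begin{tabular}{c l}
\hline\hline
Symbol & Definition\\
\hline
$n,k,d$ & numbers of nodes, of nodes read by a data collector, and of helpers\\
$r,\ \Gamma$ & $r=d-k+1$ and $\Gamma=r+(r+1)+\dots+d$\\
$m,\ M$ & the file and its size in bits\\
$W_j,\ \alpha$ & content of node $j$ and node size in bits\\
$t,\ \delta$ & transmissions per helper and allowed failure probability\\
$X_j,\ Y_j,\ \imath_j$ & input, output and information density of link $j$\\
$C,\ V$ & capacity and dispersion of one link\\
\hline
\end{tabular}
\end{table}

\section{Repair with a finite number of transmissions}\label{sec:main}

\subsection{Problem formulation}

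The file $m$ is one of $2^M$ possibilities. Node $j$ stores a function $W_j$ of $m$ with values in an alphabet of size at most $2^\alpha$, and any $k$ nodes determine $m$. When node $f$ fails, any $d$ other nodes may be the helpers. Helper $j$ sends a sequence $X_j$ of $t$ channel symbols, which is a function of $W_j$. The new node receives $Y=(Y_j)_j$ and stores $\psi(Y)$, an element of the alphabet of node $f$. All these maps are deterministic and otherwise arbitrary. The repair maps may depend on $f$ and on the helper set.

\begin{mydef}
An exact repair succeeds if $\psi(Y)=W_f$. For functional repair, the code also specifies a decoder $D_K$ for each set $K$ of $k-1$ nodes other than $f$. The repair succeeds if $D_K(\psi(Y),W_K)=m$ for every $K$. The probability of successful repair, $P_s$, is the minimum of the success probability over files, failed nodes and helper sets.
\end{mydef}

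Exact repair is a special case of functional repair. The decoders $D_K$ see the channel only through $\psi(Y)$, so coding vectors that depend on the losses must be stored within the $\alpha$ bits. Analyses of random network coding with long packets often neglect this overhead \cite{Lun}. Our second-order converse for functional repair does not apply to a model in which it is free.

\begin{mydef}
$M_{\MSR}(t,\delta)$ is the largest file size of a code with $P_s\ge1-\delta$ and $\alpha\le M/k+1$. It has an exact and a functional version. $M_{\MBR}(t,\delta)$ is the largest file size of an exact-repair code with $P_s\ge1-\delta$ and no restriction on $\alpha$. At either point, the practical repair-bandwidth $\widehat\gamma(M,\delta)$ is the least $dt$ for which this largest size is at least $M$.
\end{mydef}

The $d$ links are independent copies of one of the following channels, which is fixed as $t$ grows. There is no feedback.

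\emph{Memoryless links.} The link is a discrete memoryless channel $\Lambda$ with finite alphabets and capacity $C>0$. Without loss of generality, its rows are distinct and every output is reachable. Let $Q$ be the capacity-achieving output law. We assume that $\log(\Lambda(Y|X)/Q(Y))$ has the same variance $V>0$ under all capacity-achieving input laws. For example, if packets of $L$ bits are lost independently with probability $p\in(0,1)$, then $C=(1-p)L$ and $V=p(1-p)L^2$.

\emph{Bursty links.} Packets have $L$ bits. The loss indicators form a stationary two-state Markov chain \cite{Gilbert}, with transition probabilities $p_{01}>0$ from received to lost and $p_{10}>0$ from lost to received. We assume $\lambda=1-p_{01}-p_{10}\ge0$. With $p=p_{01}/(p_{01}+p_{10})$,
\[
C=(1-p)L,\qquad V=p(1-p)\,\frac{1+\lambda}{1-\lambda}\,L^2 .
\]

In both cases $\Lambda(y|x)$ and $Q(y)$ also denote the laws for $t$ uses. For bursty links, $Q$ is the output law for uniformly random packets. Put $\imath(x;y)=\log(\Lambda(y|x)/Q(y))$ and $\imath_j=\imath(X_j;Y_j)$. On an erasure link, $\imath_j$ is the number of bits received. For every input, $\E[\imath_j|X_j]\le tC$. Hence a set $J$ of links carries mutual information at most $|J|tC$, even given side information that is independent of their noise.

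\subsection{The optimal repair-bandwidth}

Let $Z_1,\dots,Z_d$ be independent standard normal variables. Let $T_s$ be the sum of the $s$ smallest of them, with $T_0=0$. For a real function $u$ on the nonempty subsets of $[d]$, put
\[
\Psi(u)=\Pr\Big\{\sum_{j\in J}Z_j\ge u(J)\ \text{ for all }J\ne\emptyset\Big\}.
\]
We identify a vector $(u_1,\dots,u_d)$ with the function $u(J)=u_{|J|}$. For such a vector, $\Psi(u)=\Pr\{T_s\ge u_s\text{ for all }s\}$. Let $\mathcal U_\delta$ be the set of vectors with $\Psi(u)\ge1-\delta$ for which the sequence $u_0=0,u_1,\dots,u_d$ is convex. Define
\begin{equation}\label{eq:a}
a_{\MSR}(\delta)=\max_{u\in\mathcal U_\delta}u_r,\qquad
a_{\MBR}(\delta)=\max_{u\in\mathcal U_\delta}\sum_{s=r}^d u_s .
\end{equation}

\begin{lem}\label{lem:psi}
The function $\Psi$ is Lipschitz and log-concave. The maxima in (\ref{eq:a}) are attained, and they are continuous in $\delta\in(0,1)$.
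\end{lem}
\begin{proof}
Each sum of the $Z_j$ has a bounded density, so $\Psi$ is Lipschitz. The set of pairs $(z,u)$ that satisfy the defining inequalities is convex. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\Psi$ is log-concave.

The set $\mathcal U_\delta$ is closed and nonempty, and each coordinate is bounded above on it. A lower bound on either objective therefore bounds $u_r$ from below. Since $0<r<d$, convexity then bounds all coordinates from below. Thus the maxima are attained. By log-concavity they are finite concave functions of $\log(1-\delta)$, and hence continuous.
\end{proof}

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1)$. For memoryless or bursty links as above, as $t\to\infty$,
\begin{align}
M_{\MSR}(t,\delta)&=k\Big(rtC+a_{\MSR}(\delta)\sqrt{tV}\Big)+o(\sqrt t),\label{eq:msr}\\
M_{\MBR}(t,\delta)&=\Gamma tC+a_{\MBR}(\delta)\sqrt{tV}+o(\sqrt t).\label{eq:mbr}
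\end{align}
Equation (\ref{eq:msr}) holds for both exact and functional repair.
\end{thm}
\begin{proof} See Sections~\ref{sec:ach} and \ref{sec:conv}. \end{proof}

Solving for $t$ gives the quantity studied in \cite{Gerami}.

\begin{col}
Under the same assumptions, as $M\to\infty$,
\begin{align*}
\widehat\gamma_{\MSR}(M,\delta)&=dt_0-\frac{d\,a_{\MSR}(\delta)}{rC}\sqrt{t_0V}+o(\sqrt M), & t_0&=\frac{M}{krC},\\
\widehat\gamma_{\MBR}(M,\delta)&=dt_0-\frac{d\,a_{\MBR}(\delta)}{\Gamma C}\sqrt{t_0V}+o(\sqrt M), & t_0&=\frac{M}{\Gamma C}.
\end{align*}
\end{col}

The term $dt_0$ is the asymptotic repair-bandwidth. At a fixed loss rate, bursts leave it unchanged and multiply the second term by $\sqrt{(1+\lambda)/(1-\lambda)}$.

\subsection{Comparison with separate decoding and with the cut-set conditions}

Write $q_\delta(G)=\max\{a:\Pr\{G\ge a\}\ge1-\delta\}$. Suppose that each link of an MSR code has its own channel code and all links must be decoded. The coefficient in (\ref{eq:msr}) is then $a_{\mathrm{sep}}=r\,q_\delta(T_1)$. A spare helper does not improve this for large $t$, since it lowers the first-order term. The cut-set condition (\ref{eq:intro}) suggests the coefficient $a_{\mathrm{cut}}=q_\delta(T_r)$.

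\begin{pro}\label{pro:compare}
The coefficients have the following properties.
\begin{enumerate}
\item $a_{\MSR}=\max_b\, q_\delta\big(\sum_j\min\{Z_j,b\}-(k-1)b\big)$, whereas $a_{\mathrm{cut}}=q_\delta\big(\max_b[\sum_j\min\{Z_j,b\}-(k-1)b]\big)$.
\item If $d=k$, then $a_{\mathrm{sep}}=a_{\MSR}=a_{\mathrm{cut}}$. If $d>k$, then $a_{\mathrm{sep}}<a_{\MSR}<a_{\mathrm{cut}}$.
\item Let $z=\sqrt{2\ln(1/\delta)}$. As $\delta\to0$, we have $a_{\mathrm{sep}}\sim-rz$, $a_{\MSR}\sim-\sqrt r\,z$ and $a_{\MBR}\sim-z\sum_{s=r}^d\sqrt s$.
\item If $\delta$ is fixed, $d\to\infty$ and $k/d\to\kappa\in(0,1)$, then $a_{\MSR}/r\to-\varphi(\Phi^{-1}(\kappa))/(1-\kappa)$, whereas $a_{\mathrm{sep}}/r\sim-\sqrt{2\ln d}$.
\end{enumerate}
\end{pro}
\begin{proof} See Appendix~\ref{app:compare}. \end{proof}

By the last part, the optimal second-order cost per helper stays bounded in a large system, and its limit does not depend on $\delta$.

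\section{Reducing the repair-bandwidth by layered codes}\label{sec:ach}

In \cite{Gerami}, the whole file is protected by one number of spare helpers. We split the file into layers, give $e$ spares to layer $e$, and send all the layers of a helper in one channel codeword.

\begin{lem}\label{lem:layer}
Let $0=U_0\le U_1,\dots,U_d$ be a convex sequence. There is an exact-repair code with $M=k\alpha=kU_r-O(1)$, and there is one with $M=\sum_{s=r}^dU_s-O(1)$. In both, each helper $j$ computes a message $\mu_j$, and the message vector $\mu$ determines $W_f$. For each set $J$ of helpers, at most $2^{U_{|J|}}$ message vectors agree with a given one outside $J$.
\end{lem}
\begin{proof}
Put $\beta_0=U_1$ and $\beta_e=U_{e+1}-2U_e+U_{e-1}\ge0$ for $1\le e<d$. Then $U_s=\sum_e\beta_e(s-e)^+$. Round each $\beta_e$ down to an admissible message size. This lowers each $U_s$ by $O(1)$.

For the first code, store independent parts of the file in $(n,k,d-e)$ MSR codes with message sizes $\beta_e$, for $e<r$. The node size is $\sum_{e<r}\beta_e(r-e)$. For the second code, use $(n,\min\{k,d-e\},d-e)$ MBR codes, for $e<d$. Layer $e$ then holds $\beta_e\sum_{s=r}^d(s-e)^+$ bits.

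All $d$ helpers send their messages in every layer. Suppose the messages outside $J$ are known. By (R), any $(|J|-e)^+$ further messages determine all the messages of layer $e$. This gives the stated count.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Fix $\delta'<\delta$ and $u\in\mathcal U_{\delta'}$. For large $t$, apply Lemma~\ref{lem:layer} with $U_s=stC+u_s\sqrt{tV}$. For each failed node, helper set, helper $j$ and message value $\mu_j$, draw an independent codeword $x_j(\mu_j)$. Its symbols are i.i.d.\ from a capacity-achieving law, which is uniform for bursty links. The new node looks for a unique message vector such that
\begin{equation}\label{eq:test}
\sum_{j\in J}\imath(x_j(\mu_j);Y_j)\ge U_{|J|}+\log t\qquad\text{for all }J\ne\emptyset .
\end{equation}

Fix a file. Consider a message vector that differs from the true one exactly on $J$. Its codewords on $J$ are independent of $Y$, so $\E\,2^{\sum_{j\in J}\imath(x_j(\mu_j);Y_j)}=1$. By Markov's inequality, it passes (\ref{eq:test}) with probability at most $2^{-U_{|J|}}/t$. Some wrong vector therefore passes with probability at most $2^d/t$, averaged over the codebooks. With probability $1-o(1)$ over the codebooks, this error probability is at most $t^{-1/2}$.

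Also with probability $1-o(1)$, the true codewords have types within $o(1)$ of the input law. Given such codewords, the variables $(\imath_j-tC)/\sqrt{tV}$ are independent and asymptotically standard normal. The true vector then passes with probability at least $\Psi(u)-o(1)\ge1-\delta'-o(1)$.

The number of failed nodes and helper sets is bounded. Hence there are codebooks for which at least half of the files have success probability at least $1-\delta$ in every repair. Keep exactly half of the files. This costs one bit, and the first code still satisfies $\alpha\le M/k+1$. Finally, optimize over $u$ and let $\delta'\uparrow\delta$, using Lemma~\ref{lem:psi}.
\end{proof}

At the MSR point, the proof of Proposition~\ref{pro:compare} shows that $u_1,\dots,u_d$ can be taken to be affine in the index. Two layers then suffice: a main layer with no spare helper, and a layer of size $O(\sqrt t)$ with one spare.

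\section{A converse for all codes}\label{sec:conv}

In this section $\tO(\cdot)$ hides powers of $\log t$. All constants depend only on $n$, $\delta$ and the link. We put
\[
\tau=1/\log t,\qquad \theta=t^{-1/4},\qquad \sigma=t^{15/32}.
\]
A subscript $-i$ means that coordinate $i$ is omitted. We need three properties of a single link.

\begin{lem}\label{lem:link}
Let $X$ be a random input of length $t$ to a memoryless or bursty link, with output $Y$. Let $G$ be any variable such that $G-X-Y$ is a Markov chain.
\begin{enumerate}
\item Given $X$, $G$ and $Y_{-i}$, the law of $Y_i$ depends only on $X_i$ and $Y_{-i}$.
\item $\sum_iH(X_i|Y,G)\le O(\log t)\,\big(I(X;Y|G)+1\big)$.
\item For every fixed input and every real function $g$, we have $\Var g(Y)\le O(1)\sum_i\E\Var(g(Y)|Y_{-i})$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app:link}. \end{proof}

The Efron--Stein inequality \cite{EfronStein} states that the variance of a function of independent variables is at most the sum of its expected conditional variances, each given all the variables but one. It extends part 3 to several independent links.

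\subsection{Targets of the repair}

Take an optimal code for each $t$. By Section~\ref{sec:ach}, its file size is at least the first-order term minus $O(\sqrt t)$. Keep only $d+1$ of its nodes. When one of them fails, label the other $d$ by $[d]$.

At the MBR point we consider all $d+1$ failed nodes $f$. The \emph{target} of the repair of $f$ is $S=W_f$.

At the MSR point we fix one failed node and allow functional repair. Call a value $z$ acceptable for $m$ if $D_K(z,W_K)=m$ for all $K$. For a fixed $K$, there are at most $2^{k\alpha}\le2^{M+k}$ pairs $(z,W_K)$, and each is decoded to one file. So at least half of the files have at most $2^{k+1}$ acceptable values. Discard the other files, and let $M$ denote the new file size, which is smaller by at most one. For each remaining file, list the acceptable values that $\psi(Y)$ takes with probability at least $\tau$. The list is nonempty for large $t$. Pad it to length $2^{k+1}$ by repetition. Each position in the list defines a function $S$ of $m$, which we call a target. For every $K$, the pair $(S,W_K)$ determines $m$.

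At both points, each repair has a bounded number of targets. For every file,
\begin{equation}\label{eq:target}
\Pr\{\psi(Y)=S\,|\,m\}\ge\tau\ \text{ for each target},\qquad
\Pr\{\psi(Y)\text{ equals some target}\,|\,m\}\ge1-\delta-o(1).
\end{equation}
A target takes at most $2^{O(t)}$ values, since it is a value of $\psi$. It follows that $M=O(t)$.

\subsection{Revealing a few transmitted symbols}

Let $m$ be uniform. Write $\nu=(j,i)$ for use $i$ of link $j$. Let $B$ contain each $\nu$ with probability $\theta$, independently of everything else. The augmented output $Y_\nu^+$ consists of $Y_\nu$, together with $X_\nu$ if $\nu\in B$ and a blank otherwise. For $A\subseteq[d]$, we write $Y_A^+$ for the augmented outputs of the links in $A$, and $Y^+=Y^+_{[d]}$.

\begin{lem}\label{lem:first}
For each target $S$ and each helper $j$,
\begin{align}
H(S|Y)&=\tO(\sqrt t),\label{eq:fano}\\
I(m;Y_j)&\ge tC-\tO(\sqrt t),\label{eq:full}\\
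H(X_B|Y,B,S)&=\tO(t^{1/4}),\label{eq:cheap}\\
\sum_{i=1}^tH(X_{j,i}|Y_j^+)&=\tO(t^{3/4}).\label{eq:pinned}
\end{align}
\end{lem}
\begin{proof}
Let $D$ be the Hamming distance from $Y$ to the set $\{y:\psi(y)=S\}$. Changing one output changes $D$ by at most one, so $\Var(D|m)=O(t)$ by Lemma~\ref{lem:link}(3). Since $\Pr\{D=0|m\}\ge\tau$, we get $\E[D|m]=O(\sqrt{t/\tau})$. The target is determined by $Y$ and a list of $D$ corrections, each described by $O(\log t)$ bits. This proves (\ref{eq:fano}).

Call $A\subseteq[d]$ \emph{tight} if
\[
H(S|W_A)\ge(d-|A|)tC-\tO(\sqrt t).
\]
At the MSR point every set $K$ of size $k-1$ is tight, because $H(S|W_K)\ge M-(k-1)\alpha\ge M/k-O(1)$. At the MBR point every set of size at most $k-1$ is tight. Indeed, (\ref{eq:fano}) gives
\[
H(W_f|W_A)\le I(m;Y|W_A)+\tO(\sqrt t)\le(d-|A|)tC+\tO(\sqrt t)
\]
for all $f$ and $A$. The chain rule along any $k$ nodes writes $M$ as a sum of $k$ such entropies. Their upper bounds add up to $\Gamma tC+\tO(\sqrt t)$, and $M\ge\Gamma tC-O(\sqrt t)$. So each bound is met within $\tO(\sqrt t)$.

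Let $A$ be tight. Then
\begin{align*}
(d-|A|)tC\ \ge\ \sum_{j\notin A}I(m;Y_j)\ \ge\ I(m;Y|Y_A)
&=I(S;Y|Y_A)+I(m;Y|Y_A,S)\\
&\ge H(S|W_A)-H(S|Y)+I(m;Y|Y_A,S).
\end{align*}
For $j\notin A$ this gives (\ref{eq:full}), and also
\[
I(m;Y_j|Y_{[d]\setminus\{j\}},S)\le I(m;Y|Y_A,S)=\tO(\sqrt t).
\]
Every $j$ lies outside some tight set. Apply Lemma~\ref{lem:link}(2) to link $j$ with $G=(Y_{[d]\setminus\{j\}},S)$, and sum over $j$. We obtain $\sum_\nu H(X_\nu|Y,S)=\tO(\sqrt t)$. The left side of (\ref{eq:cheap}) is at most $\theta$ times this sum, which proves (\ref{eq:cheap}).

For the last claim, put $\Delta(A)=I(m;Y_A^+)-I(m;Y_A)\ge0$. This is the entropy of the symbols revealed on the links in $A$, given $Y_A$ and $B$. By (\ref{eq:fano}) and (\ref{eq:cheap}), $\Delta([d])=\tO(\sqrt t)$. If $A$ is tight, then
\[
I(m;Y^+|Y_A^+)\ge H(S|W_A)-H(S|Y)\ge I(m;Y|Y_A)-\tO(\sqrt t).
\]
Hence $\Delta(A)\le\Delta([d])+\tO(\sqrt t)=\tO(\sqrt t)$.

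We claim that $\Delta(\{j\})=\tO(\sqrt t)$. At the MBR point, $\{j\}$ is tight because $k\ge2$. At the MSR point, take a set $K\ni j$ of size $k-1$. Data processing for the divergence from the product of the marginals gives
\[
\sum_{l\in K}I(m;Y_l^+)-I(m;Y_K^+)=\sum_{l\in K}H(Y_l^+)-H(Y_K^+)\le\sum_{l\in K}H(W_l)-H(W_K)\le k\alpha-M=O(1).
\]
Since $I(m;Y_K)\le\sum_{l\in K}I(m;Y_l)$, we get $\sum_{l\in K}\Delta(\{l\})\le\Delta(K)+O(1)$. This proves the claim.

Finally, $\Delta(\{j\})$ is at least the expected sum, over the revealed positions of link $j$, of the entropy of that symbol given $Y_j$ and the other revealed symbols of the link. Each position is revealed with probability $\theta$, independently of the others. Therefore
\[
\Delta(\{j\})\ge\theta\sum_iH(X_{j,i}|Y_j^+),
\]
which proves (\ref{eq:pinned}).
\end{proof}

\subsection{Concentration of the augmented information}

Expressions such as $P(m|Y_A^+)$ denote posterior probabilities evaluated at the realized values. The next lemma shows that their logarithms fluctuate much less than the $\imath_j$ do.

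\begin{lem}\label{lem:conc}
Let $A\subseteq[d]$, and let $G$ be a constant or a target. Then
\[
\E\Var\big(\log P(m|G,Y_A^+)\,\big|\,m\big)=\tO(t^{7/8}).
\]
\end{lem}
\begin{proof}
Given $m$, the links and the indicators of $B$ are independent. By the Efron--Stein inequality and Lemma~\ref{lem:link}(3), the left side is at most a constant times
\[
\sum_\nu\E\Var\big(\log P(m|G,Y_A^+)\,\big|\,m,Y^+_{A,-\nu}\big),
\]
where $\nu$ runs over the uses of the links in $A$. Since $X_\nu$ is a function of $m$,
\[
P(m|G,Y_A^+)=P(X_\nu|G,Y_A^+)\,P(m|X_\nu,G,Y_A^+).
\]
By Lemma~\ref{lem:link}(1), the second factor does not depend on $Y_\nu^+$. So term $\nu$ of the sum is at most $\E\xi_\nu^2$, where $\xi_\nu=-\log P(X_\nu|G,Y_A^+)\ge0$. The input alphabet is finite, so $\E\xi_\nu^3=O(1)$. For $\nu=(j,i)$, the Cauchy--Schwarz inequality gives
\[
\E\xi_\nu^2\le\big(\E\xi_\nu\,\E\xi_\nu^3\big)^{1/2}\le O(1)\,H(X_{j,i}|Y_j^+)^{1/2}.
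\]
By (\ref{eq:pinned}) and Cauchy--Schwarz again, the sum is $\tO\big((t\cdot t^{3/4})^{1/2}\big)$.
\end{proof}

For each file define
\[
h_m(A)=\E[-\log P(m|Y_A^+)\,|\,m],\qquad U_m(J)=h_m(J^c)-h_m([d]),
\]
where $J^c=[d]\setminus J$. We have $0\le h_m(A)\le M$, because $M-h_m(A)$ is a divergence.

\begin{lem}\label{lem:good}
For large $t$, at least half of the files have the following properties, uniformly, for every failed node considered.
\begin{enumerate}
\item $\Pr\big\{\sum_{j\in J}\imath_j\ge U_m(J)-5\sigma\text{ for all }J\,\big|\,m\big\}\ge1-\delta-o(1)$.
\item $\E[-\log P(S|Y^+)\,|\,m]\le3\sigma$ for each target $S$.
\item Given $m$, each $(\imath_j-\E[\imath_j|m])/\sqrt{tV}$ is within Kolmogorov distance $o(1)$ of a standard normal variable.
\end{enumerate}
\end{lem}
\begin{proof}
Call an outcome \emph{bad} if one of the following occurs for some $A$, $J$ or target $S$:
\begin{itemize}
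\item[(a)] $\log P(m|Y_A^+)$ or $\log P(m|S,Y^+)$ differs from its mean given $m$ by more than $\sigma$;
\item[(b)] $P(X_B|Y,B,S)<2^{-\sigma}$;
\item[(c)] $\psi(Y)=S$ and $\min\{P(S|Y),P(S|Y^+)\}<2^{-\sigma}$;
\item[(d)] $P(Y_J|Y_{J^c})<2^{-\sigma}\prod_{j\in J}Q(Y_j)$.
\end{itemize}
Event (a) has probability $\tO(t^{7/8}/\sigma^2)=\tO(t^{-1/16})$, by Lemma~\ref{lem:conc} and Chebyshev's inequality. Event (b) has probability $\tO(t^{1/4}/\sigma)$, by (\ref{eq:cheap}) and Markov's inequality. Event (c) has probability $O(2^{-\sigma})$: given the observation, $\psi(Y)=S$ has exactly the posterior probability of the value $\psi(Y)$. Event (d) has probability $O(2^{-\sigma})$, by summing over $Y_J$. By Markov's inequality, for three quarters of the files, a bad outcome has conditional probability $\tO(t^{-1/16})$ in every repair considered. Fix such a file.

Suppose the outcome is not bad and $\psi(Y)=S$. Then
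\[
P(X_B|Y,B)\ge P(S|Y)P(X_B|Y,B,S)\ge2^{-2\sigma}.
\]
Bayes' rule gives
\begin{align*}
P(m|Y^+)&=\frac{P(m|Y)}{P(X_B|Y,B)}\le2^{2\sigma}P(m|Y),\\
P(m|Y_{J^c}^+)&\ge P(m|Y_{J^c}),\\
\frac{P(m|Y)}{P(m|Y_{J^c})}&=\frac{\prod_{j\in J}\Lambda(Y_j|X_j)}{P(Y_J|Y_{J^c})}\le2^{\sigma+\sum_{j\in J}\imath_j}.
\end{align*}
Since (a) does not occur,
\[
U_m(J)\le\log\frac{P(m|Y^+)}{P(m|Y^+_{J^c})}+2\sigma\le\sum_{j\in J}\imath_j+5\sigma .
\]
Together with (\ref{eq:target}), this proves part 1.

On outcomes that are not bad,
\[
-\log P(S|Y^+)=\log P(m|S,Y^+)-\log P(m|Y^+)
\]
is within $2\sigma$ of its mean given $m$. The event $\psi(Y)=S$ has conditional probability at least $\tau$, which exceeds that of a bad outcome. So some outcome that is not bad has $\psi(Y)=S$, and there $-\log P(S|Y^+)\le\sigma$. This proves part 2.

For bursty links, part 3 is the central limit theorem for the loss chain, and it holds for every file. For memoryless links, let $\pi$ be the type of $X_j$, and let $I(\pi,\Lambda)$ be the single-letter mutual information. Conditioning on the type gives
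\[
I(m;Y_j)\le t\,\E I(\pi,\Lambda)+O(\log t).
\]
By (\ref{eq:full}) and compactness, for all but a fraction $o(1)$ of the files, $\pi$ is within $o(1)$ of a capacity-achieving law. For these files $\Var(\imath_j|m)=tV(1+o(1))$. Given $m$, the variable $\imath_j$ is a sum of independent bounded terms, so the Berry--Esseen theorem applies.
\end{proof}

\subsection{Proof of the converse in Theorem~\ref{thm:main}}

The function $U_m$ depends on the file. We first replace it by a single supermodular function. Classify the files of Lemma~\ref{lem:good} by the integers $\lfloor h_m(A)\rfloor$, over all $A$ and all failed nodes considered. There are $t^{O(1)}$ classes, so some class $\mathcal F$ has $\log|\mathcal F|\ge M-O(\log t)$. A subscript $\mathcal F$ will mean that $m$ is uniform on $\mathcal F$.

For $m\in\mathcal F$ we have $P(m|y)=P_{\mathcal F}(m|y)P(\mathcal F|y)$. Therefore
\[
\E_{\mathcal F}\,h_m(A)=H_{\mathcal F}(m|Y_A^+)+\E_{\mathcal F}[-\log P(\mathcal F|Y_A^+)].
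\]
The last term is nonnegative, and it equals $-\log P(\mathcal F)$ minus a divergence. It is thus $O(\log t)$. Define
\[
U(J)=I_{\mathcal F}(m;Y_J^+|Y_{J^c}^+).
\]
Then $U(J)=U_m(J)+O(\log t)$ for every $m\in\mathcal F$. The links are independent given $m$, so $I_{\mathcal F}(m;Y_A^+)$ is submodular in $A$. Hence $U$ is supermodular, with $U(\emptyset)=0$. By Lemma~\ref{lem:good}(2), $H_{\mathcal F}(S|Y^+)\le\E_{\mathcal F}[-\log P(S|Y^+)]\le3\sigma$. Consequently
\begin{equation}\label{eq:Ulower}
U(J)\ge H_{\mathcal F}(S|W_{J^c})-3\sigma .
\end{equation}

Put $u(J)=(U(J)-|J|tC)/\sqrt{tV}$, and apply Lemma~\ref{lem:good}(1) to any file in $\mathcal F$. Recall that $\E[\imath_j|m]\le tC$ and $\sigma=o(\sqrt t)$. The event in that lemma is monotone in each of the independent variables $\imath_j$. By Lemma~\ref{lem:good}(3), we may replace these variables by normal ones, one at a time, at a cost of $o(1)$. Since $\Psi$ is Lipschitz, we obtain
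\[
\Psi(u)\ge1-\delta-o(1).
\]

Let $\bar u_s$ be the average of $u(J)$ over all sets of size $s$ and all failed nodes considered. The function $\Psi$ is log-concave and invariant under permutations of the helpers, so $\Psi(\bar u)\ge1-\delta-o(1)$. Averaging the inequalities
\[
u(J\cup\{j,l\})+u(J)\ge u(J\cup\{j\})+u(J\cup\{l\})
\]
over distinct $j,l\notin J$ shows that $0,\bar u_1,\dots,\bar u_d$ is convex. Thus $\bar u\in\mathcal U_{\delta+o(1)}$.

At the MSR point, every $J$ of size $r$ satisfies
\[
H_{\mathcal F}(S|W_{J^c})\ge\log|\mathcal F|-(k-1)\alpha\ge M/k-O(\log t).
\]
Averaging (\ref{eq:Ulower}) over these sets gives
\[
M/k\le rtC+\bar u_r\sqrt{tV}+O(\sigma).
\]

At the MBR point, any $k$ distinct nodes $f_1,\dots,f_k$ satisfy
\[
\log|\mathcal F|=\sum_{i=1}^{k}H_{\mathcal F}(W_{f_i}|W_{f_1},\dots,W_{f_{i-1}}).
\]
Bound term $i$ by (\ref{eq:Ulower}) for the repair of $f_i$, with $J^c=\{f_1,\dots,f_{i-1}\}$. Averaging over all ordered choices of the $k$ nodes gives
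\[
M\le\Gamma tC+\sqrt{tV}\sum_{s=r}^d\bar u_s+O(\sigma).
\]

The definition (\ref{eq:a}) and the continuity in Lemma~\ref{lem:psi} now give the upper bounds in (\ref{eq:msr}) and (\ref{eq:mbr}). \hfill$\blacksquare$

\section{Repair with exponentially small failure probability}\label{sec:exp}

We now let $\delta=2^{-t\eta}$ for a fixed $\eta>0$, and consider memoryless links. No assumption on $V$ is needed. Let
\[
E_0(\rho,P)=-\log\sum_y\Big(\sum_xP(x)\Lambda(y|x)^{1/(1+\rho)}\Big)^{1+\rho},\qquad E_0(\rho)=\max_PE_0(\rho,P),
\]
and define
\[
R(\eta)=\sup_{\rho>0}\frac{E_0(\rho)-\eta}{\rho}.
\]
This is the rate at which the sphere-packing exponent equals $\eta$. Let $N(\ell,\delta)$ be the largest size of a point-to-point code of length $\ell$ with average error probability at most $\delta$. When $R(\eta)>0$, the sphere-packing bound \cite{SGB} gives
\begin{equation}\label{eq:sp}
\limsup_{\ell\to\infty}\frac1\ell\log N(\ell,2^{-\ell\eta})\le R(\eta).
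\end{equation}

\begin{thm}\label{thm:exp}
Suppose that the supremum defining $R(\eta/r)$ is positive and is attained at some $\rho\le1$, as happens between the critical rate and the capacity. Then, for both exact and functional repair,
\[
\lim_{t\to\infty}\frac1tM_{\MSR}(t,2^{-t\eta})=kr\,R(\eta/r).
\]
Suppose in addition that one input law maximizes $E_0(\rho,P)$ for all $\rho\in(0,1]$, as for erasure and other symmetric channels. Then
\[
\lim_{t\to\infty}\frac1tM_{\MBR}(t,2^{-t\eta})=\sum_{s=r}^d s\,R(\eta/s).
\]
\end{thm}
\begin{proof}
For the MBR converse, fix the contents of a set $A$ of helpers. Choose one consistent file for each possible value of $W_f$. The inputs of the other links form a code of length $(d-|A|)t$. A receiver can decode it by simulating $Y_A$ and applying $\psi$. So given $W_A$, the content $W_f$ takes at most $N((d-|A|)t,\delta)$ values. Applying this along $k$ nodes gives $M\le\sum_{s=r}^d\log N(st,\delta)$.

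For the MSR converse, take a set $K$ of $k-1$ helpers. Some value of $W_K$ is shared by at least $2^{M-(k-1)\alpha}$ files, and $D_K(\psi(Y),W_K)$ distinguishes them. Hence $M/k\le\log N(rt,\delta)+k-1$. Both converses now follow from (\ref{eq:sp}).

For achievability, let $\rho^*\le1$ attain $R(\eta/r)$. At the MSR point, let $P$ attain $E_0(\rho^*)$. At the MBR point, let $P$ be the common maximizer. Fix $\eta'>\eta$ and put
\[
U_s=t\Big(\sup_{0<\rho\le1}\frac{sE_0(\rho,P)-\eta'}{\rho}\Big)^+ .
\]
This sequence is nonnegative, and $U_0=0$. It is convex because it is a supremum of affine functions of $s$. Use Lemma~\ref{lem:layer}, with codewords drawn i.i.d.\ from $P$ and maximum-likelihood decoding of the message vector.

Consider the wrong vectors that differ from the true one exactly on $J$. If $U_{|J|}=0$, there are none. Otherwise, their codewords on $J$ are independent of the transmitted ones. Gallager's argument \cite[Sec.~5.6]{Gallager} bounds the probability that one of them is at least as likely as the true vector by
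\[
\min_{0<\rho\le1}2^{\rho U_{|J|}-|J|tE_0(\rho,P)}\le2^{-t\eta'}.
\]
Sum over $J$, failed nodes and helper sets, and keep the better half of the files. For large $t$, this gives $P_s\ge1-2^{-t\eta}$.

As $\eta'\downarrow\eta$, we have $U_r/t\to rR(\eta/r)$. Since $E_0(\rho)/\rho$ is nonincreasing, the supremum defining $R(\eta/s)$ for $s\ge r$ may be restricted to $\rho\le\rho^*$. At the MBR point we therefore have $U_s/t\to sR(\eta/s)$ for all $s\ge r$.
\end{proof}

In this range, a minimum storage repair has the exponent of one code that carries $\alpha$ bits in $rt$ channel uses. Separate decoding without spares has the exponent of a code of the same rate and length $t$, which is $r$ times smaller. With $d_2$ spares, where $1\le d_2<r$, it fails once $d_2+1\le r$ links fail, and each link runs at a higher rate. For $d>k$, no choice of $d_2$ therefore attains the optimal exponent.

\section{Conclusions}\label{sec:concl}

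We determined the practical repair-bandwidth to second order, for memoryless links with a unique positive dispersion and for two-state Markov packet losses. The result covers exact and functional repair at minimum storage, and exact repair at minimum bandwidth. Joint decoding of layered regenerating codes is optimal to this order. At minimum storage with $d>k$, the cut-set conditions cannot be met at second order, although they give the correct exponent for memoryless links above the critical rate.

We have not treated the interior of the tradeoff, functional repair at the minimum bandwidth point, or links with feedback. Our channel codes are random, and we make no claim about decoding complexity.

\appendices

\section{Proof of Proposition \ref{pro:compare}}\label{app:compare}

\emph{Part 1.} For every $b$,
\[
\sum_j\min\{Z_j,b\}-(k-1)b=\min_{0\le s\le d}\big(T_s+(r-s)b\big).
\]
The right side is at most $T_r$, with equality when $b$ is the $r$th smallest $Z_j$. This gives the formula for $a_{\mathrm{cut}}$.

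The right side is at least $a$ exactly when $T_s\ge a+(s-r)b$ for $0\le s\le d$. If $u\in\mathcal U_\delta$, take $a=u_r$ and $b=u_r-u_{r-1}$. By convexity this line lies below $u$, so the event has probability at least $1-\delta$. Conversely, suppose the event has probability at least $1-\delta$. The case $s=0$ gives $a\le rb$. Then $u_0=0$ and $u_s=a+(s-r)b$, for $s\ge1$, form a convex sequence, and $u\in\mathcal U_\delta$.

\emph{Part 2.} Let $q=q_\delta(T_1)$. The vector $u_s=sq$ has $\Psi(u)=1-\delta$, so $a_{\mathrm{sep}}\le a_{\MSR}\le a_{\mathrm{cut}}$. The outer terms agree when $r=1$.

Let $r\ge2$, and let $u$ attain $a_{\MSR}$. The event $\{T_r\ge u_r,\ T_1<u_1\}$ has positive probability. Hence $\Pr\{T_r\ge u_r\}>1-\delta$, and $a_{\mathrm{cut}}>u_r$.

For the other inequality, take $v_s=sq+(s-r)\epsilon$ for $s\ge1$, with $\epsilon>0$ small. Together with $v_0=0$, this sequence is convex. Compare the event defining $\Psi(v)$ with $\{T_1\ge q\}$. It gains the outcomes with $q-(r-1)\epsilon\le Z_1<q$ and all other $Z_j\ge q+\epsilon$. These have probability $\Theta(\epsilon)$. It loses only outcomes with more than $r$ variables in $[q,q+k\epsilon]$. These have probability $O(\epsilon^2)$. Thus $\Psi(v)>1-\delta$ for small $\epsilon$. Adding a small positive multiple of $s$ to $v_s$ shows that $a_{\MSR}>rq$.

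\emph{Part 3.} Every $u\in\mathcal U_\delta$ satisfies $u_s\le\sqrt s\,\Phi^{-1}(\delta)$. The sequence $u_s=\sqrt s\,\Phi^{-1}(2^{-d}\delta)$ is convex, and it lies in $\mathcal U_\delta$ by the union bound. The numbers $\Phi^{-1}(\delta)$, $\Phi^{-1}(2^{-d}\delta)$ and $q_\delta(T_1)$ are all asymptotic to $-z$.

\emph{Part 4.} Let $b=\Phi^{-1}(1-\kappa)$. By the law of large numbers, both $T_r/d$ and $\big(\sum_j\min\{Z_j,b\}-(k-1)b\big)/d$ converge in probability to $-\varphi(b)$. By parts 1 and 2, their quantiles enclose $a_{\MSR}/d$. Finally, $r/d\to1-\kappa$, $\varphi(b)=\varphi(\Phi^{-1}(\kappa))$, and $q_\delta(T_1)\sim-\sqrt{2\ln d}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:link}}\label{app:link}

\emph{Part 1.} For a memoryless link, the law is $\Lambda(\cdot|X_i)$. For a bursty link, $Y_{-i}$ reveals the other loss indicators. Given them, use $i$ is an erasure channel whose erasure probability lies in a fixed finite subset of $(0,1)$. In both cases, use $i$ is conditionally a channel $\Lambda'$ from a fixed finite family of channels with distinct rows.

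\emph{Part 2.} We first show that
\begin{equation}\label{eq:loo}
\sum_iI(X_i;Y_i|Y_{-i},G)\le I(X;Y|G).
\end{equation}
For a memoryless link,
\[
I(X;Y|G)=\sum_i\big[H(Y_i|Y_1,\dots,Y_{i-1},G)-H(Y_i|X_i)\big],
\]
and conditioning on all of $Y_{-i}$ lowers each term. For a bursty link, the set $A$ of received positions is independent of $(X,G)$. Then (\ref{eq:loo}) is the average over $A$ of the inequality
\[
\sum_{i\in A}H(X_i|X_{A\setminus\{i\}},G)\le H(X_A|G).
\]

Now let $\pi$ be any input law for one of the channels $\Lambda'$, and put $\epsilon=1-\max_x\pi(x)$. By Pinsker's inequality, there are constants $c,c'>0$ such that
\[
I(\pi,\Lambda')\ge c\sum_{x,x'}\pi(x)\pi(x')\,\|\Lambda'(\cdot|x)-\Lambda'(\cdot|x')\|_2^2\ge c'\Big(1-\sum_x\pi(x)^2\Big)\ge c'\epsilon .
\]
Fano's inequality gives $H(\pi)\le O(\log t)(\epsilon+1/t)$. Apply both bounds to the law of $X_i$ given $(Y_{-i},G)$. Averaging yields
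\[
H(X_i|Y,G)\le H(X_i|Y_{-i},G)\le O(\log t)\big(I(X_i;Y_i|Y_{-i},G)+1/t\big).
\]
Sum over $i$ and use (\ref{eq:loo}).

\emph{Part 3.} For a memoryless link, this is the Efron--Stein inequality. For a bursty link, it is a spectral gap inequality for a one-dimensional chain, of the kind studied in \cite{Holley}. We give a direct proof.

Regard $g$ as a function of the loss sequence. Let $\nabla_lg$ be its change when indicator $l$ is flipped. Generate the chain from independent instructions. The first instruction gives the initial state. Each later one sets the state to $1$ with probability $p_{01}$, sets it to $0$ with probability $p_{10}$, and copies the previous state with probability $\lambda$. We apply the Efron--Stein inequality to the instructions.

Resample instruction $i$. The two loss sequences either agree, or differ exactly on an interval $I=\{i,\dots,i+\ell-1\}$, where one is all zeros and the other is all ones. Fix their common values $y$ outside $I$. Let $w(y)$ be the product of those initial and transition probabilities of the chain that do not involve $I$. The event just described requires $\ell-1$ copy instructions, so its probability is at most $\lambda^{\ell-1}w(y)$.

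Pass from one sequence to the other by flipping the entries of $I$ from left to right. Every intermediate sequence has probability at least $c\,\omega^{\ell-1}w(y)$, where $c>0$ is a constant and
\[
\omega=\min\{1-p_{01},1-p_{10}\}>\lambda .
\]
The squared total change of $g$ is at most $\ell$ times the sum of the squared steps. Each position lies in at most $\ell$ intervals of length $\ell$. Therefore
\[
\Var g\le O(1)\sum_{\ell\ge1}\ell^2(\lambda/\omega)^{\ell-1}\sum_l\E(\nabla_lg)^2=O(1)\sum_l\E(\nabla_lg)^2 .
\]
The conditional loss probabilities are bounded away from $0$ and $1$. Hence $\E(\nabla_lg)^2\le O(1)\,\E\Var(g|Y_{-l})$, which completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
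\bibitem{Gerami} M. Gerami, M. Xiao, J. Li, C. Fischione, and Z. Lin, ``Repair for distributed storage systems in packet erasure networks,'' arXiv:1405.3188, 2014.
\bibitem{PM} K. V. Rashmi, N. B. Shah, and P. V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{Cadambe} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, 2013.
\bibitem{YeBarg} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017. Numbering as in arXiv:1604.00454.
\bibitem{Shah} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
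\bibitem{Resilient} K. V. Rashmi, N. B. Shah, K. Ramchandran, and P. V. Kumar, ``Regenerating codes for errors and erasures in distributed storage,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1202.1050.
\bibitem{Karpuk} D. Karpuk, C. Hollanti, and A. Barreal, ``Node repair for distributed storage systems over fading channels,'' arXiv:1409.7247, 2014.
\bibitem{Patra} A. Patra and A. Barg, ``Node repair on connected graphs, Part II,'' arXiv:2211.00797, 2022.
\bibitem{Hayashi} M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{TanKosut} V. Y. F. Tan and O. Kosut, ``On the dispersions of three network information theory problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, 2014.
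\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\bibitem{Barros} J. Barros and S. D. Servetto, ``Network information flow with correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, 2006.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Thommesen} C. Thommesen, ``Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, 1987.
\bibitem{AGK} R. Ahlswede, P. G\'acs, and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
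\bibitem{EfronStein} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, no.~3, 1981.
\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.
\bibitem{Zhou} L. Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998, 2026.
\bibitem{Lun} D. S. Lun, M. M\'edard, R. Koetter, and M. Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, vol.~1, no.~1, 2008.
\bibitem{Gilbert} E. N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, 1960.
\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol.~10, 1967.
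\bibitem{Holley} R. Holley and D. Stroock, ``Uniform and $L^2$ convergence in one dimensional stochastic Ising models,'' \emph{Commun. Math. Phys.}, vol.~123, 1989.
\end{thebibliography}

\end{document}
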